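\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Poi}{Poi}

\title{Optimal Closeness Testing of Discrete Distributions,\\ by Counting in Unary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Diakonikolas, Gouleakis, Kane, Peebles, and Price~\cite{DGKPP21} on the sample complexity of closeness testing, simplifying the proof of Canonne and Sun~\cite{CS22}. When the counts are written in unary, the test statistic becomes an inner product of two i.i.d.\ vectors, so its expectation is a sum of squares. The Chebyshev and Cauchy--Schwarz inequalities then bound this sum in all parameter regimes at once, with no Poissonization, characteristic functions, or case analysis. We also derive all three terms of the matching lower bound from one second-moment computation.
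\end{abstract}

Let $\p$ and $\q$ be unknown distributions on $[k]=\{1,\dots,k\}$. A \emph{closeness tester} with parameters $\eps,\delta\in(0,1]$ receives independent samples from both. It must accept if $\p=\q$, and reject if
\[
  \tv(\p,\q)=\frac12\sum_{i=1}^k|\p_i-\q_i|>\eps,
\]
erring with probability at most $\delta$ on each such input. Write $n(k,\eps,\delta)$ for the least number of samples per distribution with which this can be done. Chan, Diakonikolas, Valiant, and Valiant~\cite{CDVV14} found its order for constant $\delta$, and the general case was settled in~\cite{DGKPP21}.

\begin{theorem}[\cite{DGKPP21}]\label{thm:main}
We have
\begin{equation}\label{eq:main}
 n(k,\eps,\delta)=\Theta\left(\max\left(
 \frac{\log(1/\delta)}{\eps^2},\
 \frac{k^{2/3}\log^{1/3}(1/\delta)}{\eps^{4/3}},\
 \frac{k^{1/2}\log^{1/2}(1/\delta)}{\eps^2}\right)\right).
\end{equation}
The upper bound holds for all $k,\eps,\delta$, with an absolute constant. The lower bound holds for $k\ge2$, $\eps\le1-\eta$ and $\delta\le\frac12-\eta$, where $\eta\in(0,\frac12)$ is any fixed constant.\footnote{Such conditions are usually left implicit, but some are needed: no samples are required if $k=1$, $\eps=1$, or $\delta\ge1/2$.}
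\end{theorem}

The tester of~\cite{DGKPP21} is easy to describe. Draw two batches of $n$ samples from $\p$ and two from $\q$, and let $X,X'$ and $Y,Y'$ be their histograms. These four vectors are independent, with $X_i,X_i'\sim\Bin(n,\p_i)$ and $Y_i,Y_i'\sim\Bin(n,\q_i)$. Reject if
\begin{equation}\label{eq:Z}
 Z=\frac1n\sum_{i=1}^k\bigl(|X_i-Y_i|+|X_i'-Y_i'|-|X_i-X_i'|-|Y_i-Y_i'|\bigr)
\end{equation}
is large. No single sample has much influence on $Z$, so concentration is immediate. The difficulty is to show that $\E Z$ is large when $\p$ and $\q$ are far apart.

The original proof of this expectation gap passes to Poisson counts, splits them into independent Poisson summands, treats several cases, and then bounds the error made in changing the model. Canonne and Sun~\cite{CS22}, whose note concerns the upper bound only, work directly with binomial counts. They use Zolotarev's identity to express the gap as an integral, estimate the modulus and argument of the binomial characteristic function, and truncate the integral differently in each of three regimes. Their estimates assume $n\ge16$ and, after a reduction, $\p_i,\q_i\le1/4$. Kim~\cite[Appendix~A.4]{Kim26} has since removed the latter restriction from their inequality.\footnote{We rely on the description in Section~4.1 of that paper, and have not compared the proof in its appendix with ours.} Gerber, Han, and Polyanskiy~\cite{GHP23} reach the same sample complexity with a different tester, which learns a separating set from Poissonized samples.

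\paragraph{Our contribution.}
We prove the expectation gap in a few lines, for all $n$, $\p$ and $\q$. We start from a classical identity: if $X,X',Y,Y'$ are independent, integrable, non-negative integer random variables, with $X'$ distributed as $X$ and $Y'$ as $Y$, then
\begin{equation}\label{eq:cramer}
 2\,\E|X-Y|-\E|X-X'|-\E|Y-Y'|=2\sum_{j\ge0}\bigl(\Pr[X>j]-\Pr[Y>j]\bigr)^2 .
\end{equation}
This says that Sz\'ekely's energy distance on the line is twice Cram\'er's distance (see~\cite{SR13}); we rederive it below. The integral studied in~\cite{CS22} is its Fourier counterpart. Our observation is that the right-hand side can be bounded without estimating any of its terms: it is enough to know that most of the difference between the two tails lies in a short window of values of $j$. The resulting gap has better constants than that of~\cite{CS22}.

So that all of Theorem~\ref{thm:main} is proved here, we include the lower bound. Its ingredients are known: the paired perturbations of Paninski~\cite{Pan08}, heavy elements that mask light ones~\cite{BFRSW13,Val11,CDVV14}, the random unnormalized weights of~\cite{DK16,DGKPP21}, and Ingster's second-moment method~\cite{IS03}. We only arrange them so that one closed-form computation covers every regime.

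\paragraph{Organization.}
Section~\ref{sec:outline} explains the idea, and Section~\ref{sec:prelim} states the two standard facts we need. Sections~\ref{sec:gap} and~\ref{sec:conclude} prove the upper bound, which is the result established in~\cite{CS22}. Section~\ref{sec:lower}, which is independent of them, proves the lower bound.

\section{Outline and intuition}\label{sec:outline}

Encode a count $x$ in unary, as the sequence $(\ind{x>j})_{j\ge0}$. The inner product of the encodings of $x$ and $y$ is $\min(x,y)$, and this turns $Z$ into an inner product whose expectation is $\frac2n\|h\|_2^2$, where
\[
  h_i(j)=\Pr[X_i>j]-\Pr[Y_i>j].
\]
In other words, $Z$ is an ordinary $\ell_2$ statistic on the enlarged domain of pairs $(i,j)$, in which frequent elements occupy many cells. (This is reminiscent of the flattening of~\cite{DK16}.)

To pass from $\ell_1$ to $\ell_2$ we need to know how many cells matter. The function $h_i$ has total mass $n|\p_i-\q_i|$. Most of that mass lies between the two means $n\p_i$ and $n\q_i$, give or take a few standard deviations. Summing over $i$, with $d=\tv(\p,\q)$, we find mass of order $nd$ on $O(k+nd+\sqrt{nk})$ cells. Hence
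\[
  \|h\|_2^2\gtrsim\frac{(nd)^2}{k+nd+\sqrt{nk}} .
\]
The three terms of the denominator account for the three terms of~\eqref{eq:main}.

\section{Technical preliminaries}\label{sec:prelim}

\begin{fact}\label{fact:derivative}
For integers $n\ge1$ and $j\ge0$, we have $\frac{d}{ds}\Pr[\Bin(n,s)>j]=n\Pr[\Bin(n-1,s)=j]$.
\end{fact}
\begin{proof}
Let $b_{n,m}(s)=\Pr[\Bin(n,s)=m]$. The product rule gives $b_{n,m}'=n(b_{n-1,m-1}-b_{n-1,m})$, and the sum over $m>j$ telescopes.
\end{proof}

\begin{fact}[McDiarmid's inequality~\cite{McD89}]\label{fact:mcd}
Let $F$ be a function of $m$ independent random variables, which changes by at most $c$ when any one of them is changed. For $t>0$, each of $\Pr[F-\E F\ge t]$ and $\Pr[F-\E F\le-t]$ is at most $\exp(-2t^2/(mc^2))$.
\end{fact}

Logarithms are natural, and $\lesssim$, $\gtrsim$ hide constant factors. It is convenient to set
\begin{equation}\label{eq:rho}
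 \Delta=\min\left(\eps,\ \eps^2\frac nk,\ \eps^2\sqrt{\frac nk}\right),
 \qquad\text{so that}\qquad
 n\Delta^2=\min\left(n\eps^2,\ \frac{n^3\eps^4}{k^2},\ \frac{n^2\eps^4}{k}\right).
\end{equation}
Then $n\Delta^2\ge\log(1/\delta)$ holds exactly when $n$ is at least the maximum in~\eqref{eq:main}. Scaling $\log(1/\delta)$ by a constant changes that maximum by at most a constant factor. Our task is therefore to show that the best error probability is $e^{-\Theta(n\Delta^2)}$.

\section{Expectation gap via a short window}\label{sec:gap}

We first locate the difference between two binomial tails.

\begin{lemma}\label{lem:window}
Let $n\ge1$ and $p,q\in[0,1]$, and put $h(j)=\Pr[\Bin(n,p)>j]-\Pr[\Bin(n,q)>j]$. There is a set $I$ of non-negative integers such that
\[
 |I|\le1+n|p-q|+4\sqrt{n(p+q)}
 \qquad\text{and}\qquad
 \sum_{j\in I}|h(j)|\ge\frac34\,n|p-q| .
\]
\end{lemma}
\begin{proof}
We may assume $p>q$. Let $I$ consist of the non-negative integers within distance $2\sqrt{np}$ of the interval $[(n-1)q,(n-1)p]$; it has the required size. For $s\in[q,p]$, the law $\Bin(n-1,s)$ has its mean in that interval and variance at most $np$. By Chebyshev's inequality, it gives $I$ probability at least $3/4$. Fact~\ref{fact:derivative} now yields
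\[
 \sum_{j\in I}h(j)=n\int_q^p\Pr[\Bin(n-1,s)\in I]\,ds\ge\frac34\,n(p-q). \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:gap}
If $\p=\q$, then $\E Z=0$. If $\tv(\p,\q)>\eps$, then $\E Z\ge\Delta/2$.
\end{lemma}
\begin{proof}
Substitute $|x-y|=x+y-2\sum_{j\ge0}\ind{x>j}\ind{y>j}$ into~\eqref{eq:Z}. The linear terms cancel, and what remains factors as
\[
 Z=\frac2n\sum_{i=1}^k\sum_{j\ge0}
 \bigl(\ind{X_i>j}-\ind{Y_i'>j}\bigr)\bigl(\ind{X_i'>j}-\ind{Y_i>j}\bigr).
\]
The two factors are independent, and both have mean $h_i(j)=\Pr[X_i>j]-\Pr[Y_i>j]$. Thus $\E Z=\frac2n\sum_{i,j}h_i(j)^2$, which vanishes if $\p=\q$.

Suppose now that $d=\tv(\p,\q)>\eps$. Let $I_i$ be the set given by Lemma~\ref{lem:window} for $(\p_i,\q_i)$, and let $S=\{(i,j):j\in I_i\}$. Since $\sum_i|\p_i-\q_i|=2d$ and $\sum_i\sqrt{\p_i+\q_i}\le\sqrt{2k}$,
\[
 \sum_{(i,j)\in S}|h_i(j)|\ge\frac32\,nd,
 \qquad
 |S|\le k+2nd+4\sqrt{2nk}\le9\max\bigl(nd,\,k,\,\sqrt{nk}\bigr).
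\]
By Cauchy--Schwarz,
\[
 \E Z\ge\frac2n\cdot\frac{(3nd/2)^2}{|S|}
 \ge\frac12\min\left(d,\ d^2\frac nk,\ d^2\sqrt{\frac nk}\right)\ge\frac\Delta2. \qedhere
\]
\end{proof}

\section{How to conclude: thresholding $Z$}\label{sec:conclude}

The tester rejects when $Z\ge\Delta/4$. By Lemma~\ref{lem:gap}, it errs only if $Z$ deviates from its mean by at least $\Delta/4$: upwards if $\p=\q$, and downwards if $\tv(\p,\q)>\eps$. Changing one of the $4n$ samples moves at most two counts, each by $1$. Every count appears twice in~\eqref{eq:Z}, so $Z$ moves by at most $4/n$. By Fact~\ref{fact:mcd}, the error probability is at most
\[
 \exp\left(-\frac{2(\Delta/4)^2}{4n\,(4/n)^2}\right)=\exp\left(-\frac{n\Delta^2}{512}\right).
\]
This is at most $\delta$ once $n\Delta^2\ge512\log(1/\delta)$, which by~\eqref{eq:rho} proves the upper bound in Theorem~\ref{thm:main}. (Rounding $n$ up is harmless: for $\delta<1/2$ the maximum in~\eqref{eq:main} exceeds $\log2$, and for $\delta\ge1/2$ a coin flip suffices.) \qed

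\begin{remark}
The coordinatewise inequalities of~\cite{CS22} were not needed, but they follow too. For $X,X'\sim\Bin(n,p)$ and $Y,Y'\sim\Bin(n,q)$, with means $\mu=np$ and $\nu=nq$, combining~\eqref{eq:cramer}, Lemma~\ref{lem:window} and Cauchy--Schwarz gives
\[
 2\,\E|X-Y|-\E|X-X'|-\E|Y-Y'|\ge\frac98\cdot\frac{(\mu-\nu)^2}{1+|\mu-\nu|+4\sqrt{\mu+\nu}} .
\]
The same bound holds for Poisson variables with these means. In the proof of Lemma~\ref{lem:window}, take the window around $[nq,np]$ and use $\frac{d}{ds}\Pr[\Poi(ns)>j]=n\Pr[\Poi(ns)=j]$.
\end{remark}

\section{Bonus: what about the lower bound?}\label{sec:lower}

In this section, hidden constants may depend on $\eta$. By~\eqref{eq:rho}, the next lemma completes the proof of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:lower}
Let $k\ge2$, $\eps\le1-\eta$ and $\delta\le\frac12-\eta$. If some closeness tester uses $n$ samples from each distribution, then $\log(1/\delta)\lesssim n\Delta^2$.
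\end{lemma}
\begin{proof}
We have $n\ge1$, because $\delta<1/2$. We may assume $\delta\le1/3$, since otherwise a majority vote over $O(1/\eta^2)$ runs lowers the error to $1/3$.

\medskip\noindent\emph{The instances.}
Form $\ell=\lfloor k/2\rfloor\ge k/3$ disjoint pairs of elements, ignoring any leftover element, and set
\[
 \lambda=\frac{20n}{\ell},\qquad a=\lambda+1,\qquad
 \theta=\frac{\eta\lambda}{20a},\qquad \gamma=\frac{\eps}{1-\eta}\le1 .
\]
Given $s\in\{0,\gamma\}$, assign weights to the pairs independently. With probability $\theta$, a pair is a \emph{decoy} and gets weights $(a,a)$. Otherwise it gets the weights $\lambda(1+s)$ and $\lambda(1-s)$, in a uniformly random order. The total weight $W$ is always at least $2\lambda\ell=40n$. Let $\p$ be the weights divided by $W$, and obtain $\q$ from $\p$ by swapping the two elements of every pair.

If $s=0$, then $\p=\q$. If $s=\gamma$, then $\tv(\p,\q)=\gamma(1-D)$, where $D$ is the $\p$-mass of the decoys. Since $\E D\le 2a\theta\ell/(2\lambda\ell)=\eta/20$, Markov's inequality gives $D<\eta$, and hence $\tv(\p,\q)>\eps$, with probability at least $19/20$.

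\medskip\noindent\emph{Running the tester.}
Draw for each element an independent Poisson count whose mean is its weight. If the counts total less than $2n$, accept. Given the weights, this has probability at most $W/(W-2n)^2<1/20$, by Chebyshev's inequality. Otherwise, list the elements with these multiplicities in a uniformly random order. Given the weights and its length, the list is an i.i.d.\ sample from $\p$. Run the tester with the first $n$ entries as its sample from $\p$ and the next $n$, swapped within pairs, as its sample from $\q$.

This procedure sees only the counts. It rejects with probability at most $\delta$ if $s=0$, and at least $(19/20)^2\cdot\frac23>\frac35$ if $s=\gamma$. The counts of the $\ell$ pairs are i.i.d., with law
\[
 Q_s=\theta H+(1-\theta)\frac{P_s+P_{-s}}2,
\]
where $H=\Poi(a)\otimes\Poi(a)$ and $P_s=\Poi(\lambda(1+s))\otimes\Poi(\lambda(1-s))$. Let $\phi\in[0,1]$ be the rejection probability given the counts, and let $\chi^2=\sum(Q_\gamma-Q_0)^2/Q_0$, where sums run over all outcomes. By Cauchy--Schwarz,
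\[
 \frac9{25}\le\Bigl(\sum\phi\,Q_\gamma^{\otimes\ell}\Bigr)^2
 \le\Bigl(\sum\phi^2Q_0^{\otimes\ell}\Bigr)\Bigl(\sum\frac{Q_\gamma^2}{Q_0}\Bigr)^{\ell}
 \le\delta\,(1+\chi^2)^\ell .
\]
As $1/\delta\ge3>25/9$, this implies
\begin{equation}\label{eq:need}
 \log(1/\delta)\lesssim\ell\log(1+\chi^2).
\end{equation}

\medskip\noindent\emph{The second moment.}
Summing the exponential series shows that the Poisson mass functions satisfy $\sum\Poi(u)\Poi(v)/\Poi(a)=e^{(u-a)(v-a)/a}$. Applying this to both coordinates gives
\[
 \sum\frac{P_sP_t}{H}=e^{(2+2\lambda^2st)/a}\qquad\text{for all }s,t\in[-1,1].
\]
Using $Q_0\ge\theta H$ and expanding the square, we obtain
\[
 \chi^2\le\frac1\theta\sum\frac1H\left(\frac{P_\gamma+P_{-\gamma}}2-P_0\right)^2
 =\frac{e^{2/a}}{\theta}\left(\cosh\frac{2\lambda^2\gamma^2}{a}-1\right).
\]
For $M\ge1$, comparing power series gives $1+M^2(\cosh x-1)\le\cosh(Mx)$. With $M=e/\sqrt\theta$, we conclude that $1+\chi^2\le\cosh y$, where
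\[
 y=\frac{2e\lambda^2\gamma^2}{a\sqrt\theta}
 \lesssim\eps^2\sqrt{\frac{\lambda^3}{\lambda+1}}
 \le\eps^2\min\bigl(\lambda,\lambda^{3/2}\bigr).
\]
Finally, $\log\cosh y\le\min(y,y^2)$. Together with~\eqref{eq:need}, $\lambda=20n/\ell$ and $\ell\ge k/3$, this gives
\[
 \log(1/\delta)\lesssim\ell\min\bigl(\lambda\eps^2,\ \lambda^3\eps^4,\ \lambda^2\eps^4\bigr)
 \lesssim\min\left(n\eps^2,\ \frac{n^3\eps^4}{k^2},\ \frac{n^2\eps^4}{k}\right)=n\Delta^2. \qedhere
\]
\end{proof}

\end{document}
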